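\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=black]{hyperref}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Exact recovery of Dirac combs]{A counting proof of exact recovery for Dirac combs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f:\bZ_N^d\to\bC$ be a Dirac comb, that is, a signal with $\gamma$ nonzero values drawn from a bounded, separated set containing $0$. Garza, Gurevich, Iosevich, Mayeli, Nguyen, and Shaffer showed that such a signal is determined by its effective mass and its Fourier coefficients outside a set $S$, provided that $S$ and the effective support of $f$ are small. We give a two-step proof of their theorem: a count of the points in each level set, followed by the triangle inequality in the Fourier inversion formula. The proof replaces their factor $\gamma^2+2\gamma$ by one that is linear in $\gamma$, and it allows a competing signal to use a different set of coefficients.
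\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider a signal $f:\bZ_N^d\to\bC$ and its Fourier transform
$$\widehat f(m)=N^{-d}\sum_{x\in\bZ_N^d}\chi(-x\cdot m)f(x),\qquad \chi(t)=e^{2\pi i t/N}.$$
A receiver learns $\widehat f(m)$ only for $m$ outside a set $S$, and would like to determine $f$. By the work of Matolcsi and Sz\H{u}cs (\cite{MS73}) and of Donoho and Stark (\cite{DS89}), this is possible when the support $E$ of $f$ satisfies
\begin{equation}\label{DS}
|E|\cdot|S|<\frac{N^d}{2}.
\end{equation}
When $S$ obeys a $(p,q)$-restriction estimate with constant $C_{p,q}$, Iosevich and Mayeli (\cite[Corollary 4.1]{IM}) obtained the alternative condition
\begin{equation}\label{IMcondition}
|E|^{\frac1p}\cdot|S|<\frac{N^d}{2^{\frac1p}C_{p,q}}.
\end{equation}

Garza, Gurevich, Iosevich, Mayeli, Nguyen, and Shaffer (\cite{GGIMNS}) studied signals with few values, called Dirac combs. Their main recovery theorem (Theorem \ref{original} below) has a single level set, the effective support, in place of $E$. To prove it, they cut the difference of two candidates into at most $\gamma^2+2\gamma$ pieces, apply an uncertainty principle for Dirac combs to the dominant piece, and compare the mass of that piece with the mass of $f$. The uncertainty principle rests in turn on a concentration lemma and on either Plancherel's identity or restriction.

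A shorter route is implicit in the rounding argument of \cite[Theorem 3.15]{GGIMNS}, and Bhowmik, Deodhar, and Iosevich use it for lattice-valued signals in \cite[Theorem 12]{BDI}. One bounds the difference of two candidates pointwise by a multiple of their $L^p$ norms, and shows that the bound is less than the gap between admissible values. This requires both candidates to draw their values from the same separated set, as does the original proof.

The aim of this note is to show that a count of points suffices. The nonzero values of a Dirac comb are bounded away from $0$, so its effective mass limits the size of \emph{every} level set, and hence of the whole support. The classical argument then applies as it stands. We need no decomposition of the difference, no uncertainty principle for Dirac combs, no Plancherel identity, and no common set of coefficients.

Our contribution is this reduction. The step that follows it is the argument of Donoho and Stark, in the $L^1$--$L^\infty$ form emphasized by Wigderson and Wigderson (\cite{WW21}), together with its restriction version from \cite{IM}. We write that step out, so the proof, given in Section \ref{mainproof}, is self-contained.

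\section{Notations and Preliminaries}

We write $\supp f=\{x:f(x)\neq0\}$ and $\|f\|_p=\big(\sum_x|f(x)|^p\big)^{1/p}$, and we let $\|f\|_\infty=\max_x|f(x)|$. The Fourier inversion formula reads
$$f(x)=\sum_{m\in\bZ_N^d}\chi(x\cdot m)\widehat f(m).$$

\begin{definition}[Restriction estimate]
Let $1\le p\le q\le\infty$. A nonempty set $S\subset\bZ_N^d$ satisfies a $(p,q)$-restriction estimate with constant $C_{p,q}$ if every signal $h$ obeys
\begin{equation}\label{restriction}
\Big(\frac1{|S|}\sum_{m\in S}|\widehat h(m)|^q\Big)^{\frac1q}\le C_{p,q}N^{-d}\|h\|_p.
\end{equation}
For $q=\infty$, the left side means $\max_{m\in S}|\widehat h(m)|$.
\end{definition}

The next two definitions come from \cite{GGIMNS}.

\begin{definition}[Dirac combs]
A coefficient set with parameters $\delta,M>0$ is a subset of $\{z\in\bC:|z|\le M\}$ that contains $0$ and whose points are at mutual distance at least $\delta$. A signal $f$ with values in such a set is a Dirac comb with parameters $\delta,M$. Its complexity $\gamma$ is the number of its distinct nonzero values $a_1,\dots,a_\gamma$. Thus
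$$f=\sum_{i=1}^\gamma a_i1_{A_i},\qquad A_i=f^{-1}(a_i),\qquad \delta\le|a_i|\le M.$$
The class $\cD_{\delta,M,\gamma}$ consists of the combs with parameters $\delta,M$ and complexity at most $\gamma$. Different members may have different coefficient sets.
\end{definition}

\begin{definition}[Effective mass and support]
For $0<p<\infty$, the $p$-effective mass of a comb $f$ is
$$\mu_p(f)=\max_i|a_i|^p|A_i|,$$
with $\mu_p(0)=0$. We number the level sets so that $i=1$ attains the maximum, and call $A_1$ the $p$-effective support. Ties may be broken in any way.
\end{definition}

The theorem to be reproved is the following.

\begin{theorem}[{\cite[Theorem 3.12]{GGIMNS}}]\label{original}
Let $f$ be a nonzero Dirac comb with complexity $\gamma$, parameters $\delta,M$, and $p$-effective support $A_1$, where $p<\infty$. Assume either that $p=2$ and
\begin{equation}\label{old1}
|A_1|\cdot|S|<\frac{N^d}{4(\gamma^2+2\gamma)}\Big(\frac\delta M\Big)^2,
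\end{equation}
or that $S$ satisfies a $(p,q)$-restriction estimate and
\begin{equation}\label{old2}
|A_1|^{\frac1p}\cdot|S|<\frac{N^d}{2C_{p,q}(\gamma^2+2\gamma)^{\frac1p}}\cdot\frac\delta M.
\end{equation}
Then $\mu_p(f)$ and $\{\widehat f(m)\}_{m\notin S}$ determine $f$ uniquely.
\end{theorem}

The proof in \cite{GGIMNS} establishes uniqueness among the members of $\cD_{\delta,M,\gamma}$ that share a coefficient set with $f$. We establish it in all of $\cD_{\delta,M,\gamma}$.

\section{Main Results}

\subsection{Signal Recovery by Counting}

Our main result is the following stronger form of Theorem \ref{original}.

\begin{theorem}[Exact Recovery from the Effective Mass]\label{main}
Let $0<p<\infty$ and $S\subset\bZ_N^d$, and let $f\in\cD_{\delta,M,\gamma}$ be nonzero, with $p$-effective support $A_1$. Assume one of the following.
\begin{enumerate}
\item The set $S$ is arbitrary and
\begin{equation}\label{new1}
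|A_1|\cdot|S|<\frac{N^d}{2\gamma}\Big(\frac\delta M\Big)^p.
\end{equation}
\item The set $S$ satisfies a $(p,q)$-restriction estimate, $1\le p\le q\le\infty$, and
\begin{equation}\label{new2}
|A_1|^{\frac1p}\cdot|S|<\frac{N^d}{C_{p,q}(2\gamma)^{\frac1p}}\cdot\frac\delta M.
\end{equation}
\end{enumerate}
If $g\in\cD_{\delta,M,\gamma}$ has $\mu_p(g)\le\mu_p(f)$ and $\widehat g=\widehat f$ outside $S$, then $g=f$.
\end{theorem}

\begin{remark}
Theorem \ref{original} follows at once. Condition \eqref{old1} implies \eqref{new1} with $p=2$, because $2\gamma\le4(\gamma^2+2\gamma)$. Condition \eqref{old2} implies \eqref{new2}, because $(2\gamma)^{1/p}\le2(\gamma^2+2\gamma)^{1/p}$ for $p\ge1$.
\end{remark}

\begin{remark}
The earlier arguments use the fact that $\|f-g\|_\infty\ge\delta$ whenever $f\ne g$. This fails once coefficient sets may differ. For example, $1_A$ and $e^{i\theta}1_A$ lie in $\cD_{1,1,1}$, have equal effective mass, and can be arbitrarily close. Our proof uses only the separation of the nonzero values from $0$.
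\end{remark}

The proof also shows that the receiver need not be told the effective mass.

\begin{corollary}[Recovery without Side Information]\label{sparsest}
Under the hypotheses of Theorem \ref{main}, $f$ is the unique signal of smallest support among all $g:\bZ_N^d\to\bC$ with $\widehat g=\widehat f$ outside $S$.
\end{corollary}

\begin{remark}
Theorem 3.15 of \cite{GGIMNS} assumes that the coefficient set is known, and gives three recovery conditions. They are \eqref{new1} with $p=1$; \eqref{new1} with $p=2$ and $4\gamma$ in place of $2\gamma$; and \eqref{new2} with $2\gamma^{1/p}$ in place of $(2\gamma)^{1/p}$. Corollary \ref{sparsest} therefore gives unique recovery in all three cases. Knowledge of the coefficient set remains useful for the fast rounding algorithm given there.
\end{remark}

\begin{remark}
The count in Section \ref{mainproof} shows that $E=\supp f$ satisfies $|E|\le\gamma|A_1|(M/\delta)^p$. Hence \eqref{new1} implies \eqref{DS}, and \eqref{new2} implies \eqref{IMcondition}. In particular, every signal covered by the recovery theorems of \cite{GGIMNS} already satisfies one of the two earlier support conditions.
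\end{remark}

\subsection{Uncertainty Principles}

The uncertainty principles of \cite{GGIMNS} play no part in the proof of Theorem \ref{main}. For completeness, we include their Theorems 3.7 and 3.9 and Corollary 3.10 in one statement. The proof is essentially theirs, carried out at a point where $|f|$ is largest. Part (1) is stated there for $p=1$ and $p=2$.

\begin{theorem}[Uncertainty via the Effective Support]\label{UP}
Let $f$ be a nonzero Dirac comb with complexity $\gamma$ and $p$-effective support $A_1$, and let $\supp\widehat f\subset\Sigma$.
\begin{enumerate}
\item If $0<p\le2$, then $\gamma|A_1|\cdot|\Sigma|\ge N^d$.
\item If $\Sigma$ satisfies a $(p,q)$-restriction estimate, then $C_{p,q}(\gamma|A_1|)^{\frac1p}\cdot|\Sigma|\ge N^d$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

Put $s=\gamma|A_1|(M/\delta)^p$. If $B$ is the set on which $f$, or $g$, takes a given value $b\ne0$, then
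$$\delta^p|B|\le|b|^p|B|\le\mu_p(f)\le M^p|A_1|.$$
Each signal has at most $\gamma$ such level sets, so $|\supp f|\le s$ and $|\supp g|\le s$.

Suppose that $f\ne g$, and let $h=(f-g)/\|f-g\|_\infty$. Then $\|h\|_\infty=1$, $|\supp h|\le2s$, and $\widehat h$ vanishes outside $S$. Fourier inversion at a point where $|h|=1$ gives
\begin{equation}\label{chain}
1\le\sum_{m\in S}|\widehat h(m)|\le
\begin{cases}
|S|N^{-d}\|h\|_1\le|S|N^{-d}\cdot2s&\text{in case (1)},\\[4pt]
C_{p,q}|S|N^{-d}\|h\|_p\le C_{p,q}|S|N^{-d}(2s)^{\frac1p}&\text{in case (2)}.
\end{cases}
\end{equation}
The first case uses the triangle inequality in the definition of $\widehat h$. The second uses \eqref{restriction} and the fact that the mean of $|\widehat h|$ over $S$ is at most its $L^q$ mean. Conditions \eqref{new1} and \eqref{new2} say exactly that the respective right-hand sides are less than $1$, a contradiction. \qed

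\subsection{Proof of Corollary \ref{sparsest}}

Let $\widehat g=\widehat f$ outside $S$ and $|\supp g|\le|\supp f|$. Both supports then have at most $s$ points, and the second paragraph of Section \ref{mainproof} applies unchanged to give $g=f$. \qed

\subsection{Proof of Theorem \ref{UP}}

Rescale so that $\|f\|_\infty=1$, which changes neither $\gamma$ nor $A_1$. Then
$$\|f\|_p^p=\sum_{i=1}^\gamma|a_i|^p|A_i|\le\gamma|a_1|^p|A_1|\le\gamma|A_1|.$$
If $p\le2$, then $|f|^2\le|f|^p$ pointwise. Fourier inversion, the Cauchy--Schwarz inequality, and Plancherel's identity $\|\widehat f\|_2^2=N^{-d}\|f\|_2^2$ therefore give
$$1\le\Big(\sum_{m\in\Sigma}|\widehat f(m)|\Big)^2\le|\Sigma|N^{-d}\|f\|_2^2\le|\Sigma|N^{-d}\gamma|A_1|,$$
which is (1). Under the restriction hypothesis, we have as in \eqref{chain}
$$1\le\sum_{m\in\Sigma}|\widehat f(m)|\le C_{p,q}|\Sigma|N^{-d}\|f\|_p\le C_{p,q}|\Sigma|N^{-d}(\gamma|A_1|)^{\frac1p},$$
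which is (2). \qed

\end{document}
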